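# Logarithmic Expansions for Bayes Mixtures of I.I.D. Laws: From Probability to Relative Entropy

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let $L_n$ be the log ratio of the true density of $n$ i.i.d. observations to a Bayes mixture of product densities with a fixed prior, and let $D_n=EL_n$ be the relative entropy. Clarke and Barron proved that $D_n=(d/2)\log n+c+o(1)$ for smooth families whose posterior concentrates at a prescribed rate. We consider an arbitrary family, an arbitrary prior, and any centering $a_n$ with at most logarithmic increments. We show that $D_n-a_n$ is bounded if and only if $L_n-a_n$ is bounded in probability, and that convergence in law of $L_n-a_n$ forces convergence of its mean. Boundedness in probability also implies exponential tail bounds and iterated-logarithm bounds, with exponents and constants that cannot be improved. For smooth families with nonsingular information and a continuous positive prior density, the Clarke–Barron expansion therefore holds if and only if the posterior is consistent in probability, with no rate. We also determine $D_n$ to within $o(1)$ for possibly nonidentifiable families, under a compactness condition on Hellinger directions, a doubling condition on the prior, and posterior concentration.**

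## I. Introduction

The relative entropy between a product distribution and a Bayes mixture measures the price of not knowing the distribution of the data. Its asymptotic evaluation usually has two steps. One first approximates a log density ratio in probability. One then shows that the exceptional samples contribute nothing to the expectation, and this is where moment conditions and rates of convergence enter. We prove that, for i.i.d. data and expansions of logarithmic size, the second step needs no assumptions.

Let $X_1,X_2,\dots$ be i.i.d. with density $p$ relative to a sigma-finite measure $\mu$. Probabilities $P$ and expectations $E$ refer to this law. Let $\{p_\theta:\theta\in\Theta\}$ be a jointly measurable family of probability densities indexed by any measurable space, and let $W$ be a prior. Put

$$\Lambda_n(\theta)=\prod_{i=1}^n\frac{p_\theta(X_i)}{p(X_i)},\qquad Z_n=\int\Lambda_n\,dW,\qquad L_n=-\log Z_n .$$

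Then $D_n=EL_n$ is the relative entropy between $P^n$ and the mixture $M_n=\int P_\theta^n\,dW$.

For $\Theta\subset\mathbf R^d$ and $p=p_{\theta_0}$, the main theorem of Clarke and Barron [1, Theorem 2.1] gives

$$D_n=\frac d2\log\frac n{2\pi}+\frac12\log\det J+\log\frac1{w(\theta_0)}-\frac12\operatorname{tr}(IJ^{-1})+o(1).\tag{1.1}$$

Here $w$ is the prior density, $I$ is the covariance of the score, and $J$ is the Hessian of the relative entropy. The theorem assumes square-integrable envelopes for the second derivatives of the log likelihood. It also assumes that the posterior concentrates near $\theta_0$ outside events of probability $o(1/\log n)$.

Later work treats particular classes of models, each under its own integrability conditions. Uniform and averaged versions of (1.1) are in [2], and Ghosal and Samanta [3] expand the Bayes risk in nonregular families. Watanabe [4], [5] obtains $\lambda\log n-(m-1)\log\log n+c+o(1)$ for analytic singular models on compact parameter sets, under conditions on moments of the log likelihood ratio. Eguchi and Masuda [6], who allow dependent data, separate the two steps explicitly. Their passage to expectations assumes moments of all orders for derivatives of the log likelihood and inverse moments for the observed information. The bounds of Haussler and Opper [7] apply to general families but do not identify the constant term. Hayashi [8] gives a Rényi version of (1.1) for exponential families and families with smooth Rényi divergences. Li and Yu [9] give iterated-logarithm expansions for exponential families.

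Our main result contains the following implication. For every family and prior, and every sequence satisfying $a_N-a_n\le\lambda\log(N/n)+b$ for $n\le N$,

$$L_n-a_n\to T\ \text{ in law}\quad\Longrightarrow\quad D_n=a_n+ET+o(1).\tag{1.2}$$

Integrability of the real random variable $T$ is part of the conclusion. We know of no earlier result of this kind without hypotheses on the family. One consequence is that the rate $o(1/\log n)$ can be deleted from the theorem of [1], and the consistency condition that remains is both necessary and sufficient.

The reason for (1.2) is symmetry. Suppose that $L_N$ is small on an event of moderate probability. Conditioning on that event costs a bounded amount of relative entropy. Since the event is symmetric, the first $n$ observations bear at most the fraction $n/N$ of this cost, and so $L_n$ is nearly as small with probability $1-O(n/N)$. Comparison with larger samples thus controls the upper tail, and comparison with smaller samples controls the lower tail. The entropy inequality used here is of the type due to Han [10], and conditioning on a symmetric event in this way goes back to Csiszár [11]. The comparison resembles the threshold theorem of Bollobás and Thomason [12].

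Independence and a fixed prior are assumed throughout. We do not treat misspecified models in which $D_n$ grows linearly.

The results are stated in Section II and applied in Section III. Sections IV–VI contain the proofs. Section VII shows by examples that the conclusions are sharp.

## II. Statement of Results

We allow $W$ to have total mass at most one, so that the results apply to restrictions of a prior. Write $D_{n,1}=D_n$, and denote the Rényi divergence of order $\beta\ne1$ by

$$D_{n,\beta}=\frac1{\beta-1}\log Ee^{(\beta-1)L_n}.$$

The only hypothesis of the main theorem concerns the centering sequence.

*Condition 1:* There are $\lambda>0$ and $b\ge0$ such that

$$a_N-a_n\le\lambda\log(N/n)+b\qquad(1\le n\le N).$$

This holds for $a_n=\lambda\log n-\kappa\log\log(n+2)$ when $\kappa\ge0$. When $\kappa<0$ it holds with any larger constant in place of $\lambda$.

*Theorem 2.1:* Let the family and the prior be arbitrary, and let $a_n$ satisfy Condition 1. The following are equivalent.

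- (a) There are $C<\infty$ and $0<\rho<1$ such that, for all large $n$,
$$P\{L_n\le a_n+C\}\ge\rho\quad\text{and}\quad P\{L_n\ge a_n-C\}\ge\rho .$$
- (b) $L_n=a_n+O_P(1)$.
- (c) $D_{n,\beta}=a_n+O(1)$ for some $\beta\in(0,1+1/\lambda)$, for instance $\beta=1$.
- (d) $D_{n,\beta}=a_n+O(1)$ for every $\beta\in(0,1+1/\lambda)$.

When these hold, there is a constant $C'$ such that, for all $n\ge1$ and $x\ge0$,

$$P\{L_k>a_n+x\text{ for some }k\le n\}\le C'e^{-x/\lambda},\tag{2.1}$$

$$P\{L_k\le a_n-x\text{ for some }k\ge n\}\le C'(1+x)^\lambda e^{-x}.\tag{2.2}$$

Moreover, almost surely,

$$-1\le\liminf_{n\to\infty}\frac{L_n-a_n}{\log\log n}\le\limsup_{n\to\infty}\frac{L_n-a_n}{\log\log n}\le\lambda .\tag{2.3}$$

If in addition $L_n-a_n\to T$ in law along a subsequence, then along that subsequence

$$D_n-a_n\to ET,\qquad D_{n,\beta}-a_n\to\frac{\log Ee^{(\beta-1)T}}{\beta-1}\tag{2.4}$$

for $0<\beta<1+1/\lambda$, $\beta\neq1$.

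Convergence in law along the whole sequence implies (b), so (1.2) follows. Examples 1 and 2 show that the range of $\beta$, the exponential rates in (2.1) and (2.2), and both constants in (2.3) are best possible.

The next result determines when part of the parameter space may be ignored. A superscript $U$ indicates that $W$ is replaced by its restriction to a measurable set $U$, without renormalization.

*Theorem 2.2:* Suppose that $L_n^U=a_n+O_P(1)$, where $a_n$ satisfies Condition 1. The following are equivalent.

- (i) The posterior probability $W(U\mid X^n)$ tends to one in probability.
- (ii) There is $\rho>0$ such that $\liminf_nP\{W(U\mid X^n)>1-\epsilon\}\ge\rho$ for every $\epsilon>0$.
- (iii) $D_{n,\beta}-D^U_{n,\beta}\to0$ for some $\beta\in(0,1+1/\lambda)$.
- (iv) The limit in (iii) holds for every such $\beta$, and $E|L_n-L_n^U|^r\to0$ for every $0<r<\infty$.

We now return to the setting of (1.1).

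*Condition 2:* $\Theta\subset\mathbf R^d$ and $p=p_{\theta_0}$ for an interior point $\theta_0$. Near $\theta_0$ the prior has a Lebesgue density $w$, which is continuous and positive at $\theta_0$. At least one of the following holds.

- (Q) The family is differentiable in quadratic mean: for some $\dot\ell\in L^2(P)^d$,
$$\int\Big(\sqrt{p_{\theta_0+v}}-\sqrt p-\tfrac12v^T\dot\ell\sqrt p\Big)^2d\mu=o(|v|^2),$$
and $J=E\dot\ell\dot\ell^T$ is nonsingular.
- (S) For $P$-almost every $x$, $\log p_\theta(x)$ is twice differentiable on a fixed ball about $\theta_0$. Its Hessian is continuous at $\theta_0$ and is bounded on the ball by a $P$-integrable function. Its gradient $\dot\ell$ at $\theta_0$ is square integrable, and $J=-E\nabla^2\log p_{\theta_0}(X)$ is positive definite.

Conditions 1 and 2 of [1] imply alternative (S). In either case put

$$I=E\dot\ell\dot\ell^T,\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\dot\ell(X_i),\qquad c_n=\frac d2\log\frac n{2\pi}+\log\frac{\sqrt{\det J}}{w(\theta_0)} .$$

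*Theorem 2.3:* Under Condition 2 the following are equivalent.

1. The posterior probability of each neighborhood of $\theta_0$ tends to one in probability.
2. The expansion (1.1) holds.
3. $L_n-c_n+\frac12S_n^TJ^{-1}S_n\to0$ in $L^1(P)$.

If $I=J$, then for each $\beta\in(0,1+2/d)$, $\beta\ne1$, they are also equivalent to

$$D_{n,\beta}=c_n-\frac d2\,\frac{\log\beta}{\beta-1}+o(1).\tag{2.5}$$

Example 3 shows that $D_{n,1+2/d}$ may be infinite for every $n$ under these hypotheses. Example 4 is a normal model covered by the theorem in which the rate condition of [1] fails and uniformly consistent tests do not exist.

Finally, we identify the constant term without assuming a smooth or identifiable parametrization. With norms taken in $L^2(\mu)$, let

$$\xi_\theta=2(\sqrt{p_\theta}-\sqrt p),\qquad h(\theta)=\|\xi_\theta\| .$$

For a measurable set $U$, put $U_r=\{\theta\in U:h(\theta)\le r\}$ and $V(r)=W(U_r)$.

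*Condition 3:* The set $U$ has two properties.

- (i) For some $B<\infty$ and $\lambda>0$, we have $0<V(r')\le B(r'/r)^{2\lambda}V(r)$ whenever $0<r\le r'$.
- (ii) If $\theta_k\in U$ and $0<h(\theta_k)\to0$, a subsequence of $\xi_{\theta_k}/h(\theta_k)$ converges in $L^2(\mu)$ to a function vanishing on $\{p=0\}$.

Property (ii) holds with $U=\Theta$ for every model on a finite alphabet with $p>0$. It also holds if $p_\theta=q_{\psi(\theta)}$, where $\psi$ is any measurable map, the family $q$ satisfies (Q) at the true density, and $U$ is the preimage of a small ball about the true parameter of $q$.

*Theorem 2.4:* Assume Condition 3 and that $L^2(\mu)$ is separable. Let $G$ be the centered Gaussian process on $L^2(\mu)$ whose covariance is the inner product. For every sufficiently small fixed $\delta>0$, the quantity

$$\Gamma_n=-E\log\int_{U_\delta}\exp\Big\{\sqrt n\,G(\xi_\theta)-\frac n2h(\theta)^2\Big\}\,W(d\theta)$$

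equals $-\log V(n^{-1/2})+O(1)$, and $D_n\le\Gamma_n+o(1)$. Furthermore, $D_n=\Gamma_n+o(1)$ if and only if $W(U_\delta\mid X^n)\to1$ in probability.

## III. Applications

In this section $W$ is a probability measure, and the family is arbitrary.

### A. Universal Source Coding

For a discrete source, the length of the Shannon code based on $M_n$, measured in nats, exceeds the ideal length $-\sum_i\log p(X_i)$ by $L_n$ up to a bounded rounding error. The growth of the mean redundancy alone controls the fluctuations of this excess.

*Proposition 3.A:* If every $D_n$ is finite and $\sup_n(D_{2n}-D_n)<\infty$, then $\sup_n\operatorname{var}L_n<\infty$, and $L_n=D_n+O(\log\log n)$ almost surely.

*Proof:* Let $\kappa>0$ bound $D_{2n}-D_n$. Since $D_n$ is nondecreasing, $D_N-D_n\le\kappa(1+\log_2(N/n))$. Apply Theorem 2.1 with $a_n=D_n$, for which (c) is trivial. □

### B. Tests Against a Composite Alternative

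Fix $\alpha_1\in(0,1)$. Let $\alpha_{2,n}$ be the least prior-averaged type-II error among tests of $P^n$ with level $\alpha_1$. The next result removes the smoothness assumptions from the error estimate in [1, Proposition 3.C] and supplies a converse.

*Proposition 3.B:* Under Condition 1, $-\log\alpha_{2,n}=a_n+O(1)$ if and only if $D_n=a_n+O(1)$.

*Proof:* If $P\{L_n<\ell\}\le\alpha_1$, the likelihood ratio test with threshold $\ell$ gives $\alpha_{2,n}\le e^{-\ell}$. For every $\ell$, a change of measure on $\{L_n\le\ell\}$ gives

$$\alpha_{2,n}\ge e^{-\ell}\big(P\{L_n\le\ell\}-\alpha_1\big).$$

These two bounds show that (b) of Theorem 2.1 implies $-\log\alpha_{2,n}=a_n+O(1)$.

Conversely, suppose $|\log\alpha_{2,n}+a_n|\le C$. The first bound forces $P\{L_n<a_n+C+1\}>\alpha_1$. The second gives $P\{L_n\le a_n-x\}\le\alpha_1+e^{C-x}$. Taking $x$ large yields (a). □

### C. Density Estimation

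By the chain rule, $D_n$ is the cumulative relative entropy risk of the predictive densities. In infinite-dimensional problems it often grows like a power of $n$. A first-order version of (1.2) remains valid there.

*Proposition 3.C:* Suppose $a_n\ge1$ and $a_N\le B(N/n)^\gamma a_n$ for $n\le N$, where $0<\gamma<1$. If $P\{L_n\le Ca_n\}\ge\rho$ for some $C>0$, $0<\rho<1$ and all large $n$, then $D_n=O(a_n)$. If $L_n/a_n$ converges in law to a real random variable $T$, then $D_n/a_n\to ET$.

*Proof:* The second hypothesis implies the first. Put $u=\log(1/\rho)$. Inequality (4.2) below, with $N=jn$, gives

$$P\{L_n/a_n>CBj^\gamma+u+2\}\le2u/j$$

for all large $n$ and all integers $j\ge1$. Also $P\{L_n<-x\}\le e^{-x}$, because $EZ_n\le1$. Hence $L_n/a_n$ is eventually bounded in $L^r$ for $1<r<1/\gamma$, and both assertions follow. □

## IV. Proof of the Main Theorem

We use two properties of the mixture. The sequence $Z_n$ is a nonnegative supermartingale with $EZ_n\le1$, because $E[p_\theta(X)/p(X)]\le1$. Also, $Z_n$ is a symmetric function of $X_1,\dots,X_n$.

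*Lemma 4.1:* Let $1\le n\le N$, $\ell\in\mathbf R$ and $u,s>0$. Put $c(s)=1-(1+s)e^{-s}$. If

$$P\{L_k\le\ell\text{ for some }k\ge N\}\ge e^{-u},$$

then

$$P\Big\{\max_{k\le n}L_k\le\ell+u+s\Big\}\ge\exp\Big\{-\frac{nu}{Nc(s)}\Big\}.\tag{4.1}$$

In particular, since $c(2)>1/2$,

$$P\Big\{\max_{k\le n}L_k>\ell+u+2\Big\}\le1-e^{-2un/N}\le\frac{2un}N.\tag{4.2}$$

*Proof:* Let $\tau$ be the first $k\ge N$ with $L_k\le\ell$. Put $A=\{\tau<\infty\}$ and $Q=P(\cdot\mid A)$. The density of the first $k$ observations under $Q$, relative to $P$, is

$$q_k=P(A\mid X^k)/P(A)\le e^u.$$

For $k\le N\le m$, optional stopping gives

$$Z_k\ge E(Z_{\tau\wedge m}\mid X^k)\ge e^{-\ell}P\{\tau\le m\mid X^k\}.$$

Letting $m\to\infty$, we obtain

$$Z_k\ge e^{-\ell-u}q_k\qquad(k\le N).\tag{4.3}$$

The event $A$ is invariant under permutations of the first $N$ observations, so these are exchangeable under $Q$. Put $K_k=E(q_k\log q_k)$, with $K_0=0$. For $1\le k<N$, the chain rule and exchangeability identify the second difference as a conditional mutual information:

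$$K_{k+1}-2K_k+K_{k-1}=I_Q(X_1;X_{k+1}\mid X_2,\dots,X_k)\ge0 .$$

Since $K_N\le u$, convexity gives

$$K_n\le nu/N.\tag{4.4}$$

Let $\eta=e^{-s}$, $F=\{\min_{k\le n}q_k<\eta\}$ and $y=P(F)$. Stopping the martingale $q_k$ when it first falls below $\eta$ shows that $Q(F)\le\eta y$. In particular $y<1$, since $Q\ll P$. The binary relative entropy $d(z\|y)$ is decreasing in $z$ for $z\le y$. By data processing, therefore,

$$K_n\ge d(\eta y\|y)=\eta y\log\eta+(1-\eta y)\log\frac{1-\eta y}{1-y}.$$

The right side vanishes at $y=0$, and its derivative in $y$ satisfies

$$\eta\log\eta-\eta\log\frac{1-\eta y}{1-y}+\frac{1-\eta}{1-y}\ \ge\ \frac{c(s)}{1-y}.$$

Here we used

$$\log\frac{1-\eta y}{1-y}\le\frac{(1-\eta)y}{1-y}\le\frac{sy}{1-y}.$$

Thus $K_n\ge-c(s)\log(1-y)$, and (4.4) gives $1-y\ge\exp\{-nu/(Nc(s))\}$. Outside $F$, (4.3) gives $L_k\le\ell+u+s$ for all $k\le n$. □

Each half of hypothesis (a) now controls one tail.

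*Lemma 4.2:* Assume Condition 1. If the first inequality in (a) holds for all large $n$, then (2.1) holds. If the second holds for all large $n$, then (2.2) holds.

*Proof:* For the first assertion put $u=\log(1/\rho)$. By (4.2), for all large $N\ge n$,

$$P\Big\{\max_{k\le n}L_k>a_N+C+u+2\Big\}\le2un/N.\tag{4.5}$$

Letting $N\to\infty$ shows that every $L_n$ is finite almost surely. After enlarging $C$, we may therefore assume that the hypothesis holds at every sample size, so that (4.5) holds for all $N\ge n$. Take $N=\lfloor ne^{x/\lambda}\rfloor$. Then $a_N\le a_n+x+b$ and $n/N\le2e^{-x/\lambda}$, whence

$$P\Big\{\max_{k\le n}L_k>a_n+x+b+C+u+2\Big\}\le4ue^{-x/\lambda}.$$

Absorbing the fixed shift into the constant proves (2.1).

For the second assertion we may again assume the hypothesis at every sample size, since $L_n>-\infty$ almost surely. Fix $N$ and $x\ge0$. Unless the probability in question is zero, write

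$$P\{L_k\le a_N-x\text{ for some }k\ge N\}=e^{1-u},\qquad u\ge1,$$

and put $n=\lfloor\rho N/(2u)\rfloor$.

Suppose $n\ge1$. By (4.2), the event $\{L_n\le a_N-x+u+2\}$ has probability at least $e^{-\rho}>1-\rho$. It must therefore meet $\{L_n\ge a_n-C\}$. Since $N/n\le4u/\rho$, we get

$$x\le u+2+C+b+\lambda\log(4u/\rho).$$

Suppose instead that $n=0$, so that $N<2u/\rho$. The maximal inequality for nonnegative supermartingales gives $e^{1-u}\le e^{a_N-x}$. Hence

$$x\le u+a_1+b+\lambda\log(2u/\rho).$$

In both cases $x\le u+\lambda\log u+C_1$, with $C_1\ge0$ independent of $N$ and $x$. Considering $u>1+x$ and $u\le1+x$ separately gives $u\ge x-\lambda\log(1+x)-C_1$. This is (2.2). □

*Proof of Theorem 2.1:* Suppose (a) holds. Lemma 4.2 gives (2.1) and (2.2). Thus all moments of $L_n-a_n$ are bounded, and

$$\sup_nEe^{\alpha(L_n-a_n)}<\infty\qquad(-1<\alpha<1/\lambda).\tag{4.6}$$

By Jensen's inequality these expectations are also bounded away from zero. This proves (b) and (d). Since the interval in (4.6) is open, the variables there are uniformly integrable, as is $L_n-a_n$. This proves (2.4).

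Clearly (b) implies (a), and (d) implies (c). We next show that (c) implies (a).

*The case $\beta\ne1$.* Put $T_n=e^{(\beta-1)(L_n-a_n)}$. For large $n$, its mean is bounded away from zero and infinity. Markov's inequality gives $P\{T_n\le C\}\ge1/2$ for some $C$. This is the first half of (a) when $\beta>1$, and the second half when $\beta<1$.

The corresponding part of Lemma 4.2 gives $\sup_nET_n^{1+\epsilon}<\infty$ for some $\epsilon>0$. Since $ET_n$ is bounded away from zero, Hölder's inequality now yields $P\{T_n\ge c\}\ge\rho$ for some $c,\rho>0$ and all large $n$. This is the other half of (a).

*The case $\beta=1$.* Since $D_n$ is nondecreasing, all $D_n$ are finite, and so are all $L_n$ almost surely. Let $\nu_n$ be the smallest median of $L_n$. We show that the medians satisfy Condition 1.

For $n\le N'$, the supermartingale property gives $Ee^{-(L_{N'}-L_n)}\le1$, so the negative part of $L_{N'}-L_n$ has mean at most one. By (c) and Condition 1 there is a constant $\Delta$ such that

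$$E(L_{N'}-L_n)^+\le D_{N'}-D_n+1\le\Delta\qquad(n\le N'\le20n).\tag{4.7}$$

Let $5\le N\le N'\le2N$ and $n=\lfloor N/5\rfloor$, so that $N'\le20n$. Inequality (4.2), with $u=\log2$, gives

$$P\{L_n\le\nu_N+3\}\ge2^{-2/5}>3/4.$$

By (4.7), $P\{L_{N'}-L_n>4\Delta\}\le1/4$. Hence $\nu_{N'}\le\nu_N+3+4\Delta$.

Including the finitely many cases $N<5$ and iterating, we obtain

$$\nu_N-\nu_n\le C_2\big(1+\log_2(N/n)\big)\qquad(n\le N).$$

Thus $\nu_n$ satisfies Condition 1, possibly with different constants, and (a) holds with $\nu_n$ in place of $a_n$. The implication from (a) to (d), already proved, gives $D_n=\nu_n+O(1)$. Therefore $\nu_n=a_n+O(1)$, which implies (a).

*The almost sure bounds.* Fix $\epsilon>0$. Apply (2.1) with $n=2^{j+1}$ and $x=(1+\epsilon)\lambda\log j$. Apply (2.2) with $n=2^j$ and $x=(1+\epsilon)\log j$. Both bounds are summable in $j$. Put $b'=b+\lambda\log2$. By the Borel–Cantelli lemma and Condition 1, almost surely for all large $j$ and $2^j\le k\le2^{j+1}$,

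$$-b'-(1+\epsilon)\log j\le L_k-a_k\le b'+(1+\epsilon)\lambda\log j .$$

Since $\log j\sim\log\log k$ and $\epsilon$ is arbitrary, (2.3) follows. □

## V. Posterior Consistency

Posterior concentration is related to the density ratio by the identity

$$L_n^U-L_n=-\log W(U\mid X^n)\ge0.\tag{5.1}$$

Clarke and Barron [1, Section II] used it to observe that consistency is necessary for (1.1). Theorem 2.1 provides the converse.

*Proof of Theorem 2.2:* By Theorem 2.1, $L_n^U$ is finite almost surely, so the posterior is defined.

Under (i), the difference (5.1) tends to zero in probability. Thus $L_n$ and $L_n^U$ both satisfy (b), and both obey (2.1), (2.2) and (4.6). Uniform integrability gives (iv). Clearly (iv) implies (iii), and (i) implies (ii).

Suppose (iii) holds. If $\beta=1$, the nonnegative variable (5.1) has mean tending to zero, which proves (i). Otherwise put

$$T_n=e^{(\beta-1)(L_n-a_n)},\qquad T_n^U=e^{(\beta-1)(L_n^U-a_n)}.$$

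The ratio of their means tends to one, $ET_n^U$ is bounded, and $T_n-T_n^U$ has constant sign. Hence $E|T_n-T_n^U|\to0$. Since $1/T_n^U=O_P(1)$, we get $T_n/T_n^U\to1$ in probability, which is (i).

Finally, suppose (ii) holds, and let $L'_n=L_n^{U^c}$. When $W(U\mid X^n)>1-\epsilon$, we have $L_n'>L_n^U+\log((1-\epsilon)/\epsilon)$. Since $L_n^U-a_n$ is tight and $\epsilon$ is arbitrary,

$$\liminf_nP\{L'_n>a_n+x\}\ge\rho\quad\text{for every }x.\tag{5.2}$$

If $L_n'-a_n$ does not tend to infinity in probability, there are $x$ and $u>0$ such that $P\{L'_N\le a_N+x\}\ge e^{-u}$ for infinitely many $N$. Put $\gamma=\min\{1,\rho/(4u)\}$ and $n=\lfloor\gamma N\rfloor$. For all large such $N$, (4.2) and Condition 1 give

$$P\{L'_n>a_n+b+\lambda\log(2/\gamma)+x+u+2\}\le\rho/2,$$

contradicting (5.2). Hence $L'_n-L_n^U\to\infty$ in probability, which is (i). □

## VI. Identification of the Constant

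Only approximations in probability are now needed. The methods of this section are classical: Laplace integration, and Le Cam's local approximations and tests based on bounded scores [13, Chapters 7 and 10]. Normalized Hellinger directions are familiar from the study of likelihood ratios under loss of identifiability [14].

*Lemma 6.1:* Assume Condition 3(ii). For each $\epsilon>0$ there are $\delta>0$ and finitely many bounded functions $s_j$, with $Es_j(X)=0$, such that

$$\min_j\|\xi_\theta/h(\theta)-s_j\sqrt p\|\le\epsilon\qquad(\theta\in U,\ 0<h(\theta)\le\delta).$$

*Proof:* Let $\mathcal K$ be the set of limits of $\xi_{\theta_k}/h(\theta_k)$ along sequences in $U$ with $0<h(\theta_k)\to0$. If $\mathcal K$ is empty, the assertion is vacuous for small $\delta$.

Otherwise, given $e_k\in\mathcal K$, choose $\theta_k\in U$ with $0<h(\theta_k)<1/k$ and direction within $1/k$ of $e_k$. Condition 3(ii) then shows that $\mathcal K$ is compact. It also shows that the distance from $\xi_\theta/h(\theta)$ to $\mathcal K$ tends to zero uniformly as $h(\theta)\to0$.

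Since $\langle\xi_\theta,\sqrt p\rangle=-h(\theta)^2/4$, each element of $\mathcal K$ has the form $s\sqrt p$ with $s\in L^2(P)$ and $Es=0$. Bounded mean-zero functions are dense among such $s$, and a finite cover of $\mathcal K$ completes the proof. □

Write $v_n=V(n^{-1/2})$. In the setting of Theorem 2.4, also write

$$\tilde\Lambda_n(\theta)=\exp\{\sqrt n\,G(\xi_\theta)-nh(\theta)^2/2\}.$$

We realize $G$ by its series in an orthonormal basis with independent standard normal coefficients, setting it to zero where the series diverges. This version is jointly measurable. The functions $\tilde\Lambda_1(\theta)$ are probability densities relative to the law of the coefficients. For $n$ independent observations from this Gaussian model, the integrated likelihood ratio has the law of the corresponding integral of $\tilde\Lambda_n$. Theorem 2.1 therefore applies to it.

*Lemma 6.2:* Under Condition 3 there is $\delta_0>0$ such that, for every $\epsilon>0$,

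$$\lim_{K\to\infty}\sup_nP\Big\{\int_{U_{\delta_0}\setminus U_{K/\sqrt n}}\Lambda_n\,dW>\epsilon v_n\Big\}=0 .$$

In the setting of Theorem 2.4, the same holds for $\tilde\Lambda_n$.

*Proof:* Take $\delta$ and $s_1,\dots,s_m$ from Lemma 6.1 with accuracy $1/2$. Choose $A\ge1$ bounding all $|s_j|$, and set $\delta_0=\min\{\delta,1/A\}$.

If $\theta\in U$ and $0<h=h(\theta)\le\delta_0$, some $j$ satisfies $\langle\xi_\theta,s_j\sqrt p\rangle\ge h/2$. Since $p_\theta-p=\xi_\theta\sqrt p+\xi_\theta^2/4$, this $j$ satisfies

$$\int s_jp_\theta\,d\mu\ge h/2-Ah^2/4\ge h/4 .$$

Let $F=\{\max_jn^{-1/2}\sum_is_j(X_i)\le K/8\}$. Chebyshev's inequality gives $P(F^c)\le64mA^2/K^2$. For $K/\sqrt n<h\le\delta_0$, Hoeffding's inequality gives

$$E[\Lambda_n(\theta)1_F]\le P_\theta^n(F)\le e^{-\kappa nh^2},\qquad\kappa=1/(128A^2).$$

Summing over dyadic shells and using Condition 3(i), we obtain, for $K\ge1$,

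$$\frac1{v_n}E\Big[1_F\int_{U_{\delta_0}\setminus U_{K/\sqrt n}}\Lambda_n\,dW\Big]\le B\sum_{i\ge0}(2^{i+1}K)^{2\lambda}e^{-\kappa4^iK^2}.$$

The right side tends to zero as $K\to\infty$, which proves the first assertion.

For $\tilde\Lambda_n$, use $F=\{\max_jG(s_j\sqrt p)\le K/8\}$. Under the law with density $\tilde\Lambda_n(\theta)$, the selected variable $G(s_j\sqrt p)$ is normal with mean at least $\sqrt n\,h/2$ and variance at most $A^2$. The same bounds follow. □

*Lemma 6.3:* Under Condition 2, for every sufficiently small Euclidean ball $U$ centered at $\theta_0$,

$$L_n^U=c_n-\tfrac12S_n^TJ^{-1}S_n+o_P(1).$$

*Proof:* Let $\delta$ be the radius of the ball, and put

$$f_n(t)=\Lambda_n(\theta_0+t/\sqrt n),\qquad g_n(t)=\exp\{t^TS_n-\tfrac12t^TJt\}.$$

We verify that $E\dot\ell=0$, that

$$\int_{|t|\le K}|f_n-g_n|\,dt\to0\quad\text{in probability for each }K,\tag{6.1}$$

and that

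$$\lim_{K\to\infty}\limsup_nP\Big\{\int_{K<|t|\le\delta\sqrt n}f_n\,dt>\epsilon\Big\}=0\quad\text{for each }\epsilon>0.\tag{6.2}$$

Suppose (Q) holds. By [13, Theorem 7.2], differentiability in quadratic mean implies $E\dot\ell=0$ and $\log f_n(t)-\log g_n(t)\to0$ in probability for each $t$. Thus $f_n(t)$ converges in law to a variable of mean one. As $f_n(t)\ge0$ and $Ef_n(t)\le1$, it is uniformly integrable. Consequently, for each $R$,

$$E\big[|f_n(t)-g_n(t)|\,1\{|S_n|\le R\}\big]\to0.$$

This expectation is at most $1+e^{R|t|}$. Dominated convergence and tightness of $S_n$ give (6.1).

On a small ball, $h(\theta)$ is comparable to $|\theta-\theta_0|$, and $V(r)$ is comparable to $\min\{r,1\}^d$. The directions $\xi_\theta/h(\theta)$ have subsequential limits of the form $v^T\dot\ell\sqrt p$. Hence Condition 3 holds with $\lambda=d/2$, and Lemma 6.2 gives (6.2) for small $\delta$.

Suppose instead that (S) holds. Let $R(x,v)$ be the remainder in the second-order Taylor expansion of $\log p_{\theta_0+v}(x)$, and put

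$$\omega_\delta(x)=\sup_{0<|v|\le\delta}|R(x,v)|/|v|^2.$$

By dominated convergence, $E\omega_\delta\to0$ as $\delta\to0$. Since $E\log(p_{\theta_0+v}/p)\le0$ for all small $v$, we have $E\dot\ell=0$. The law of large numbers gives

$$|\log f_n(t)-\log g_n(t)|\le|t|^2\big(E\omega_\delta+o_P(1)\big),$$

uniformly for $|t|\le\delta\sqrt n$. As $\delta$ in this bound may be arbitrarily small, (6.1) follows. If $E\omega_\delta$ is less than a quarter of the least eigenvalue of $J$, then with probability tending to one, $f_n(t)\le\exp\{t^TS_n-\frac14t^TJt\}$ throughout that range. This gives (6.2).

In either case $S_n$ is tight, and $w$ is bounded on a small ball and continuous at $\theta_0$. By (6.1) and (6.2),

$$n^{d/2}Z_n^U=w(\theta_0)\int g_n\,dt+o_P(1)=\frac{w(\theta_0)(2\pi)^{d/2}}{\sqrt{\det J}}\,e^{S_n^TJ^{-1}S_n/2}+o_P(1).$$

The main term is bounded below by a positive constant, so we may take logarithms. □

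*Proof of Theorem 2.3:* Let $U$ be any ball as in Lemma 6.3. The nonnegative variables $S_n^TJ^{-1}S_n$ converge in law, and they and their limit all have mean $\operatorname{tr}(IJ^{-1})$. They are therefore uniformly integrable.

Apply Theorem 2.1 to the restricted prior, with $a_n=c_n$ and $\lambda=d/2$. It shows that statements 2 and 3 hold for $D_n^U$ and $L_n^U$. When $I=J$, the identity $Ee^{-(\beta-1)\chi_d^2/2}=\beta^{-d/2}$ gives (2.5) for $D^U_{n,\beta}$ as well.

Statement 3 implies statement 2 on taking expectations. By Theorem 2.2, each of these conclusions therefore holds for the full prior if and only if $W(U\mid X^n)\to1$ in probability. Since $U$ may be arbitrarily small, the theorem follows. □

*Proof of Theorem 2.4:* Fix $\delta\le\delta_0$, and put

$$Y_n=v_n^{-1}\int_{U_\delta}\Lambda_n\,dW,\qquad\tilde Y_n=v_n^{-1}\int_{U_\delta}\tilde\Lambda_n\,dW .$$

Let $Y_{n,K}$ and $\tilde Y_{n,K}$ be the same expressions with $U_{K/\sqrt n}$ in place of $U_\delta$.

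Fix $K\ge1$ and $\epsilon>0$. Apply Lemma 6.1 and discretize the radius $\sqrt n\,h(\theta)\in[0,K]$. This gives finitely many bounded mean-zero functions $s_j$, independent of $n$, and for large $n$ a measurable partition $\{A_{n,j}\}$ of $U_{K/\sqrt n}$ such that

$$\|\sqrt n\,\xi_\theta-s_j\sqrt p\|\le\epsilon\qquad(\theta\in A_{n,j}).$$

The weights $\pi_{n,j}=W(A_{n,j})/v_n$ have sum at most $BK^{2\lambda}$.

For large $n$, $p_{n,j}=(1+s_j/\sqrt n)p$ is a density. The usual Hellinger bound for products gives, uniformly for $\theta\in A_{n,j}$,

$$\|p_\theta^{\otimes n}-p_{n,j}^{\otimes n}\|_1\le2\sqrt n\,\|\sqrt{p_\theta}-\sqrt{p_{n,j}}\|\le\epsilon+o(1).$$

Likewise, the $L^1$ distance between two Gaussian shift densities is at most the distance between the shifts. Thus $Y_{n,K}$ and $\tilde Y_{n,K}$ are within $BK^{2\lambda}(\epsilon+o(1))$ in $L^1$ of, respectively,

$$\sum_j\pi_{n,j}\prod_{i=1}^n\Big(1+\frac{s_j(X_i)}{\sqrt n}\Big)\qquad\text{and}\qquad\sum_j\pi_{n,j}\,e^{G(s_j\sqrt p)-Es_j^2/2}.$$

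By expansion of the logarithm and the central limit theorem, the finite vector of products converges in law to the vector of exponentials. The weights are bounded and $\epsilon$ is arbitrary. Hence $E\phi(Y_{n,K})-E\phi(\tilde Y_{n,K})\to0$ for every bounded Lipschitz $\phi$. Lemma 6.2 then gives

$$E\phi(Y_n)-E\phi(\tilde Y_n)\to0.\tag{6.3}$$

Next, $\tilde Y_n=O_P(1)$, by Lemma 6.2 and the bound $E\tilde Y_{n,K}\le BK^{2\lambda}$. For large $n$, Jensen's inequality gives

$$\log\tilde Y_n\ge v_n^{-1}\int_{U_{1/\sqrt n}}\log\tilde\Lambda_n\,dW,$$

and the right side has expected absolute value at most $3/2$. Hence $\log\tilde Y_n$ is tight. By (6.3), every subsequence has a further subsequence along which $\log Y_n$ and $\log\tilde Y_n$ converge in law to the same real random variable.

The sequence $a_n=-\log v_n$ satisfies Condition 1, by Condition 3(i). Applying Theorem 2.1 to both models gives $\Gamma_n=a_n+O(1)$ and $D_n^{U_\delta}-\Gamma_n\to0$. The inequality $D_n\le D_n^{U_\delta}$ and Theorem 2.2 complete the proof. □

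## VII. Sharpness of the Results

*Example 1 (the upper tail):* Let $P$ be uniform on $[0,1]$ and $P_\theta$ uniform on $[\theta,1+\theta]$, with $W[0,\theta]=\theta^\lambda$ for $0\le\theta\le1$. Then

$$L_n=-\lambda\log\min_{i\le n}X_i,$$

and $L_n-\lambda\log n$ converges in law. Since $E(\min_iX_i)^{-1}=\infty$, we have $D_{n,1+1/\lambda}=\infty$ for every $n$. In particular, the rate in (2.1) cannot be increased. The second Borel–Cantelli lemma gives $X_n\le1/(n\log n)$ infinitely often, so the limit superior in (2.3) equals $\lambda$.

The same family shows that Condition 1 cannot be dropped. Take $W[0,\theta]=\exp\{-g(\log(1/\theta))\}$, where $g$ is any increasing convex function with $g(0)=0$ and $g(x)/x\to\infty$. Put $a_n=g(\log n)$. Then $P\{L_n\le a_n\}\to e^{-1}$, so (a) holds. But the slopes of $g$ diverge, so $|L_n-a_n|\to\infty$ in probability and (b) fails.

*Example 2 (the lower tail):* Let $P_\theta=\mathcal N(\theta,1)$, $\theta_0=0$ and $W=\mathcal N(0,1)$. With $a_n=\frac12\log(n+1)$,

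$$L_n-a_n=-\frac{nS_n^2}{2(n+1)}.$$

The normal tail shows that $e^{-x}$ in (2.2) cannot be replaced by $e^{-(1+\epsilon)x}$. By the law of the iterated logarithm, the limit inferior in (2.3) equals $-1$.

*Example 3 (the critical Rényi order under Condition 2):* Let $W$ be uniform on the unit ball of $\mathbf R^d$, and let $\theta_0=0$. Put $\psi(r)=r^2/\log(e/r)$, with $\psi(0)=0$. An observation consists of a $\mathcal N(\theta,\mathrm{Id})$ vector and an independent variable $T$ uniform on $[\psi(|\theta|),1+\psi(|\theta|)]$.

Since $\psi(r)=o(r^2)$, alternative (Q) holds with $J=\mathrm{Id}$, although $D(p\|p_\theta)=\infty$ for every $\theta\ne0$. The region $|\theta|>\delta$ contributes at most $\exp\{\sqrt n|S_n|-n\delta^2/2\}$ to $Z_n$. By Lemma 6.3 the posterior is therefore consistent, and (1.1) and (2.5) hold.

Now let $R=\psi^{-1}(\min_iT_i)$, which is independent of $S_n$. Then $Z_n\le e^{|S_n|^2/2}R^d$ and $P\{R\le r\}\ge\psi(r)$. Hence

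$$EZ_n^{-2/d}\ge Ee^{-|S_n|^2/d}\int_0^12r^{-3}\psi(r)\,dr=\infty .$$

Thus $D_{n,1+2/d}=\infty$ for every $n$.

*Example 4 (slow consistency):* Let $\Theta=(-1,1)\cup(2,3)$ and $\theta_0=0$. Observations are bivariate normal with identity covariance. The mean is $(\theta,0)$ on the first interval and $(0,\theta-2)$ on the second. Let the prior density be proportional to $1$ on the first interval and to $f(\theta-2)$ on the second, where

$$f(\eta)=1/\log\log(20/\eta).$$

This family is identifiable and satisfies the smoothness conditions of [1]. There is no uniformly consistent test against $(2,3)$, because $P_\theta\to P_0$ in total variation as $\theta\downarrow2$.

With $(Y_1,Y_2)=n^{-1/2}\sum_iX_i$, a standard normal vector, the posterior odds of the second interval are

$$O_n=\frac{\int_0^{\sqrt n}f(t/\sqrt n)\,e^{tY_2-t^2/2}\,dt}{\int_{-\sqrt n}^{\sqrt n}e^{tY_1-t^2/2}\,dt}.$$

Dominated convergence gives $O_n\to0$ in probability. Within the first interval the posterior is a truncated normal that concentrates at zero. So the posterior is consistent, and (1.1) holds by Theorem 2.3.

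Put $\epsilon_n=f(n^{-1/2})$ and $y_n=\sqrt{2\log(1/\epsilon_n)}$. For large $n$, on the event $\{|Y_1|\le1,\ Y_2\ge y_n\}$, the interval $[y_n,y_n+1]$ contributes at least $e^{-1/2}$ to the numerator. The denominator is at most $\sqrt{2\pi e}$, so $O_n>1/7$. By the normal tail estimate, this event eventually has probability at least $\epsilon_n^2$. Therefore, for all large $n$,

$$P\{W((2,3)\mid X^n)>1/8\}\ge(\log\log n)^{-2},$$

and the rate condition of [1] fails.
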